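# WHEN THE CONJUGATE GRADIENT METHOD WITH A CHANGE OF BASIS CONVERGES

Claude

*Autonomous unpublished manuscript*

THE conjugate gradient method [1] was carried over to non-quadratic functions in [2–4]. In Section 3 of [4], Polyak proposed a way of accelerating it: after every $N$ steps in $N$-dimensional space, the directions just used become a new basis. He assumed these directions to be linearly independent, and gave no convergence theorem. We ask whether this assumption is enough for the method to find the minimum of a strongly convex function.

The present paper answers this question in every dimension, for exact line searches and a Lipschitz gradient. For $N=2$ the assumption holds automatically and the method converges. For $N=3$ the assumption guarantees convergence for all functions with a $\lambda$-Hölder second derivative if and only if

$$\lambda\ge\lambda_*=\frac{\sqrt{33}-5}{2}=0.372\ldots,$$

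and even for infinitely differentiable functions it guarantees no rate. For each $N\ge4$ there is an infinitely differentiable function, with second derivative arbitrarily close to the unit matrix, on which the assumption holds for a suitable starting point and the iterates converge to a point that is not the minimum.

## 1. The Method. Functions of Two Variables

Let $f$ be differentiable on $E^N$, with

$$(f'(x)-f'(z),x-z)\ge m\|x-z\|^2,\qquad \|f'(x)-f'(z)\|\le M\|x-z\|,\qquad m>0,\tag{1}$$

and let $x^*$ be its minimum point. Write $g_n=f'(x_n)$, $s_n=x_{n+1}-x_n$, $y_n=g_{n+1}-g_n$. The steps with $kN\le n<(k+1)N$ form the $k$-th *cycle*. In this cycle the method, numbered (12) in [4], reads

$$x_{n+1}=x_n+\alpha_np_n,\qquad p_n=-S_kg_n+\beta_np_{n-1},\tag{2}$$

$$\beta_{kN}=0,\qquad \beta_n=\frac{(S_kg_n,y_{n-1})}{(S_kg_{n-1},g_{n-1})}\quad(n\ne kN),\tag{3}$$

where $\alpha_n$ minimizes $f$ along the ray. The matrices are

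$$S_0=I,\qquad S_{k+1}=\sum_{n=kN}^{(k+1)N-1}\bar p_n\bar p_n^{\,*},\qquad \bar p_n=\Big(\frac{\alpha_n}{(S_kg_n,g_n)}\Big)^{1/2}p_n.\tag{4}$$

The process stops if $S_kg_n=0$. We call it *non-degenerate* if all the $S_k$ are non-singular. It can then stop only at $x^*$, so we consider infinite processes.

If $S_k\equiv I$ is used instead of (4), convergence at a geometric rate follows from (1) alone [4, Theorem 2]. Convergence theorems for variable preconditioners impose conditions on the matrices (see, e.g., [5]), whereas here the behaviour of the matrices is the point at issue. Polyak compared his method with the Davidon–Fletcher–Powell method [6], and considered his own the faster. Powell [7] later proved that the latter, with exact line searches, converges on twice continuously differentiable strongly convex functions in every dimension. The classical counterexamples for conjugate gradient and quasi-Newton methods with exact searches use non-convex functions [8, 9].

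The closest work known to us is that of Liu, Wang, Wen, Zhang and Yuan [10]. They show that the Davidon–Fletcher–Powell method with *inexact* searches can fail on strongly convex functions with a Hölder second derivative, and that in two variables the situation changes at the Lipschitz exponent. We know of no convergence analysis of (2)–(4).

We begin with some identities.

**Lemma 1**

In the $k$-th cycle, $(g_{n+1},p_n)=0$, $(g_n,p_n)=-(S_kg_n,g_n)$ and $\bar p_n=s_n/(s_n,y_n)^{1/2}$. If $n$ and $n+1$ belong to the same cycle, then $(y_n,p_{n+1})=0$. The first $j$ directions of the cycle span the image under $S_k$ of the span of its first $j$ gradients.

*Proof.* The first equality expresses the exact search. With (2) it gives the second, so that $(y_n,p_n)=(S_kg_n,g_n)$. The remaining assertions follow on substitution in (2)–(4). ∎

The lemma thus holds for any sequences that satisfy (2)–(4) and $(g_{n+1},p_n)=0$. Note also that the range of $S_{k+1}$ is the span of the directions of the $k$-th cycle.

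Put $u_n=p_n/\|p_n\|$. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the step number, and $X\asymp Y$ if also $Y\lesssim X$. The number $(s_n,y_n)=-(g_n,s_n)$ lies between $m\|s_n\|^2$ and $M\|s_n\|^2$, and the step lowers $f$ by at least $m\|s_n\|^2/2$. Hence

$$\|s_n\|\asymp|(g_n,u_n)|,\qquad \|\bar p_n\|\asymp1,\qquad \|S_k\|\lesssim1,\qquad s_n\to0.\tag{5}$$

Within a cycle, $y_n$ is orthogonal to $u_{n+1}$, and the cosine of its angle with $u_n$ is at least $m/M$. So *consecutive directions of a cycle are uniformly independent*: the sine of the angle between them is at least $m/M$.

Our smoothness condition will be

$$\|f''(x)-f''(z)\|\le R\|x-z\|^\lambda,\qquad 0<\lambda\le1.\tag{6}$$

When a single cycle is discussed, we number its steps $0,1,\dots$, write $S$ for its matrix, and mark the quantities of the next cycle by the superscript $+$. We denote by $\Pi$ the plane spanned by $u_0,u_1$, and by $P$ the orthogonal projector onto $\Pi$.

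**Lemma 2**

Let (1) and (6) hold. If $n$ and $n+1$ belong to the same cycle, then

$$|(g_{n+2},u_n)|\lesssim\|s_{n+1}\|\,(\|s_n\|+\|s_{n+1}\|)^\lambda.\tag{7}$$

If $N=2$ or $3$, and $\delta=\|s_0\|+\dots+\|s_{N-1}\|+\|s_0^+\|$, then

$$s_0^+\in\Pi,\qquad \|s_0^+\|\lesssim\|Pg_0^+\|,\qquad \|Pg_1^+\|\lesssim\delta^\lambda\|Pg_0^+\|.\tag{8}$$

*Proof.* We have $y_n=H_ns_n$, where $H_n$ is the mean of $f''$ over the step. Since $(H_nu_n,u_{n+1})=0$,

$$(g_{n+2},u_n)=(y_{n+1},u_n)=((H_{n+1}-H_n)s_{n+1},u_n).$$

This gives (7).

Put $z_i=(g_0^+,\bar p_i)$, $i=0,1$, so that $\|z\|\asymp\|Pg_0^+\|$. For $N=3$ we have $(g_0^+,\bar p_2)=0$. In both cases, therefore, $p_0^+=-z_0\bar p_0-z_1\bar p_1\in\Pi$, and (5) gives the bound for $s_0^+$. The $2\times2$ matrix $G_{ij}=(H_0^+\bar p_i,\bar p_j)$ is bounded, uniformly positive definite, and equal to $I+O(\delta^\lambda)$. Hence $\alpha_0^+=(z,z)/(Gz,z)=1+O(\delta^\lambda)$. The numbers $(g_1^+,\bar p_i)$ form the vector $z-\alpha_0^+Gz=O(\delta^\lambda\|z\|)$. ∎

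In the plane the acceleration does occur: the order 2 per cycle given by [4, Theorem 3] for $S_k\equiv I$ is replaced by $1+\sqrt2$.

**Theorem 1**

If $N=2$ and (1) holds, the process is non-degenerate, and $x_n\to x^*$ at a geometric rate from any starting point. If also (6) holds with $\lambda=1$, then

$$\|x_{2k}-x^*\|\le Cq^{(1+\sqrt2)^k},\qquad q<1.$$

*Proof.* The two directions of a cycle are uniformly independent, so the $S_k$ are uniformly positive definite. By (5), the first step of a cycle lowers $f$ by an amount $\gtrsim\|g_{2k}\|^2\gtrsim f(x_{2k})-f(x^*)$. This proves the first assertion.

Put $r_k=\|x_{2k}-x^*\|\asymp\|g_{2k}\|$. By monotonicity, all steps after $x_{2k}$ have length $\lesssim r_k$. From (8), $\|g_{2k+1}\|\lesssim r_{k-1}r_k$. From (7) and $(g_{2k+2},u_{2k+1})=0$, we get $\|g_{2k+2}\|\lesssim\|g_{2k+1}\|r_k$. Thus $r_{k+1}\le C^2r_k^2r_{k-1}$. The numbers $t_k=-\ln(Cr_k)$ tend to infinity and satisfy $t_{k+1}\ge2t_k+t_{k-1}$, which proves the second assertion. ∎

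## 2. Functions of Three Variables

Let $N=3$. Denote by $\nu$ a unit normal to $\Pi$, and put

$$\eta=|(\nu,u_2)|,\qquad D=(S\nu,\nu)^{1/2},\qquad \mu=(Sy_0,y_0)/\|y_0\|^2.$$

The matrix $S^+$ is non-singular exactly when $\eta\neq0$. The next lemma determines $\eta$ up to a bounded factor. It uses only Lemma 1 and the inequalities $(s_n,y_n)\ge m\|s_n\|^2$, $\|y_n\|\le M\|s_n\|$, and it allows $S$ to be singular.

**Lemma 3**

We have $g_2=\gamma\nu+e$, where $e$ is a multiple of $y_0$ and $\|e\|\asymp|(g_2,u_0)|$. Moreover,

$$\eta\asymp\frac{|\gamma|D^2}{|\gamma|D^2+\mu\|e\|},\qquad |\gamma|\eta\lesssim\|s_2\|\lesssim|\gamma|\eta+\|e\|.\tag{9}$$

*Proof.* The vectors $\nu$, $y_0$, $g_2$ are orthogonal to $u_1$, while $(\nu,u_0)=0$ and $(y_0,u_0)\asymp\|y_0\|$. This gives the decomposition and the size of $e$. Since $Sg_0,Sg_1\in\Pi$, we have $(S\nu,y_0)=0$. From $p_2=-Sg_2+\beta_2p_1$ we then obtain

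$$(p_2,\nu)=-\gamma D^2,\qquad |(p_2,y_0)|=\mu\|e\|\,\|y_0\|,\qquad (p_2,y_1)=0.$$

The unit vectors $y_0/\|y_0\|$, $y_1/\|y_1\|$, $\nu$ are uniformly independent, because the matrix of their products with $u_0,u_1,\nu$ has determinant at least $(m/M)^2$. Hence $\|p_2\|\asymp|\gamma|D^2+\mu\|e\|$, which proves the first relation in (9).

Finally, $-(g_2,p_2)=\gamma^2D^2+(Se,e)\ge\gamma^2D^2$. Therefore $|\gamma|\eta\le|(g_2,u_2)|\le|\gamma|\eta+\|e\|$, and $\|s_2\|\asymp|(g_2,u_2)|$ completes the proof. ∎

The lemma suggests what decides the outcome. If the process stalls away from $x^*$, it moves almost in a plane. The small number $\eta$ is then roughly squared in each cycle and divided by the residual $\|e\|$ of the minimization in that plane. The stall can last only if this residual decreases with order less than 2. The relevant order turns out to be the largest eigenvalue $\sigma>1$ of

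$$T=\begin{pmatrix}\lambda&1+\lambda\\2\lambda&1+\lambda\end{pmatrix},\qquad \sigma^2-(1+2\lambda)\sigma-\lambda(1+\lambda)=0.\tag{10}$$

We have $\sigma\ge2$ exactly when $\lambda^2+5\lambda\ge2$, that is, when $\lambda\ge\lambda_*$.

**Theorem 2**

Let $N=3$, and let (1) and (6) hold with $\lambda\ge\lambda_*$. Then every non-degenerate process (2)–(4) converges to $x^*$.

*Proof.* Suppose not. Since $f(x_n)$ decreases, $\|g_n\|\asymp1$; the constants may now depend on the process. We consider only sufficiently late cycles. Let $a,b,c$ be the lengths of the three steps of a cycle, and put $A=a+b$. These numbers tend to zero.

By (7), $\|e\|\lesssim bA^\lambda$, and so $|\gamma|\asymp1$. By (9), $\eta\lesssim c\to0$. The first relation in (9) gives $D^2\lesssim\eta(D^2+\|e\|)$. Consequently

$$D^2\lesssim\eta\,bA^\lambda,\qquad c\lesssim bA^\lambda+\eta.\tag{11}$$

In particular $D\to0$. Non-degeneracy ensures that $D>0$.

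Put $w=Pg_3=Pg_0^+$. Since $(g_3,u_2)=0$, we have $|(w,Pu_2)|\lesssim\eta$. By (7), $|(w,u_1)|\lesssim c(b+c)^\lambda$. The vectors $u_1,Pu_2$ are uniformly independent, so $\|w\|\lesssim c(b+c)^\lambda+\eta$.

If $\eta\le bA^\lambda$, then $c\lesssim bA^\lambda$, and the number $\delta$ of Lemma 2 is $\lesssim A$. Otherwise $c\lesssim\eta$, and so $\|w\|\lesssim\eta$. In either case (8) yields

$$a^+\lesssim b^{1+\lambda}A^\lambda+\eta,\qquad \|Pg_1^+\|\lesssim b^{1+\lambda}A^{2\lambda}+\eta.\tag{12}$$

Let $\omega^+\in[0,\pi/2]$ be the angle between $\Pi$ and $\Pi^+$. Then

$$b^+\lesssim\|P^+g_1^+\|\lesssim\|Pg_1^+\|+\omega^+.$$

By (4) and (5), $D^+\asymp\|P\nu^+\|+|(u_2,\nu^+)|$. Here $\|P\nu^+\|=\sin\omega^+$ and $|(u_2,\nu^+)|\ge\eta-\omega^+$, so $\eta+\omega^+\lesssim D^+$. We combine this with (11) and (12), and now index by the number of the cycle. For some $C$ and all large $k$,

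$$A_{k+1}\le C(b_k^{1+\lambda}A_k^\lambda+D_{k+1}),\qquad b_{k+1}\le C(b_k^{1+\lambda}A_k^{2\lambda}+D_{k+1}),\tag{13}$$

$$D_{k+1}\ge\frac{D_k^2}{Cb_kA_k^\lambda}.\tag{14}$$

Suppose that $b_k\le2CD_k$ for some sufficiently large $k$. Then (14) gives $D_{k+1}\ge D_k/(2C^2A_k^\lambda)\ge D_k$. Also $b_k^{1+\lambda}A_k^{2\lambda}\le D_k$, so (13) gives $b_{k+1}\le2CD_{k+1}$. By induction $D_k$ never decreases again, although it is positive and tends to zero. This is impossible.

Hence $CD_k<b_k/2\le A_k/2$ for all large $k$, and the terms $D_{k+1}$ in (13) can be absorbed on the left. The vector $\ell_k=(-\ln A_k,-\ln b_k)$ therefore satisfies $\ell_{k+1}\ge T\ell_k-O(1)$ componentwise.

Let $\zeta$ be a positive left eigenvector of $T$ for the eigenvalue $\sigma$. Then $(\zeta,\ell_{k+1})\ge\sigma(\zeta,\ell_k)-O(1)$ and $(\zeta,\ell_k)\to\infty$, whence $(\zeta,\ell_k)\gtrsim\sigma^k$. As $b_k\le A_k$ and $\sigma\ge2$, there is $\rho>0$ such that $-\ln b_k\ge\rho2^k$ for large $k$.

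Finally, (14) gives $D_{k+1}\ge D_k^2/b_k$ for large $k$, so that

$$2^{-k-1}\ln D_{k+1}\ge2^{-k}\ln D_k+\rho/2.$$

Thus $D_k\to\infty$, a contradiction. ∎

## 3. Sharpness of the Exponent

To show that $\lambda_*$ cannot be lowered, we first prescribe the points and gradients and then interpolate. This general device is used in [8–10].

**Theorem 3**

Let $0<\lambda<\lambda_*$. There are a function $f$ on $E^3$ satisfying (6), with $\sup\|f''-I\|$ as small as we please, and a starting point, for which the process (2)–(4) is non-degenerate and converges to a point different from $x^*$.

*Proof.* Take $x_0=0$ and $\|g_0\|=\varepsilon$, with $\varepsilon$ small. We compute the directions from (2)–(4), and put

$$s_n=-(g_n,u_n)u_n,\qquad y_n=s_n+d_n,\qquad (d_n,u_n)=0.\tag{15}$$

Then $(g_{n+1},p_n)=0$, so Lemma 1 applies, and $\bar p_n=u_n$.

Let $\Pi_{-1}$ be a plane containing $g_0$, and let $\omega_k$ be the angle between $\Pi_{k-1}$ and $\Pi_k$. As in Lemma 2, the first direction of the $k$-th cycle lies in $\Pi_{k-1}$. In this cycle, with step lengths $a,b,c$, choose

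$$d_0\in\Pi_{k-1},\quad\|d_0\|=a^{1+\lambda};\qquad d_1\in\Pi_k,\quad\|d_1\|=b^{1+\lambda};\qquad d_2=0.$$

In the cycle $k=0$ we make two exceptions. We add $\tau\nu_0$ to $d_1$, where $0<\tau\le b^6$ will be chosen after $\varepsilon$. We also take $d_2$ orthogonal to $u_1$ and $u_2$, of length $c^{1+\lambda}$.

We prove by induction that $\|s_{n+1}\|\le\|s_n\|/10$, so that $\|g_n\|\le1$, and that in each cycle

$$a\le\varepsilon,\qquad b\le2\varepsilon^\lambda a,\qquad \omega\le\varepsilon,\qquad \eta\le b^6.\tag{16}$$

We write $X\sim Y$ if $X/Y\to1$ as $\varepsilon\to0$, uniformly in $k$ and $\tau$; the symbol $o(1)$ has the same uniformity. The constants in $\lesssim$ do not depend on $\varepsilon$ or $\tau$. Note that $\lambda<1/2$.

In the initial cycle $a=\varepsilon$, $g_1=d_0$, $\omega=0$ and $b\sim\varepsilon^{1+\lambda}$. The last inequality in (16) will be secured in part 2 below.

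**1. Estimates for one cycle.** Assume (16), and put $\theta=|(u_0,u_1)|$. The equality $(y_0,u_1)=0$ gives $\theta=a^\lambda\sqrt{1-\theta^2}\cos\omega$. Further, $g_1\perp u_0$, and $(g_2,u_0)=(y_1,u_0)=\pm b\theta+O(b^{1+\lambda})$. Hence

$$\theta\sim a^\lambda,\qquad b\sim\|Pg_1\|,\qquad |(g_2,u_0)|\sim ba^\lambda.\tag{17}$$

The first two relations use only $a,\omega\le\varepsilon$. The third uses the bound on $b$ as well.

The equality $(y_1,u_2)=0$ reads $b(u_1,u_2)=-(d_1,u_2)$. Since $\eta\le b^6$, it follows that $u_2=\pm u_0+o(1)$ and $|(u_1,u_2)|\sim b^\lambda$. As $g_2\perp u_1$, we get $c=|(Pg_2,u_2)|+O(\eta)\sim ba^\lambda$.

For $w=Pg_3$ we have $|(w,u_1)|=c|(u_1,u_2)|\sim cb^\lambda\gtrsim b^2$ and $|(w,u_2)|\le\eta$. Thus $\|w\|\sim cb^\lambda$ and $w/\|w\|=\pm u_1+o(1)$.

The next direction is $-Kw$, where $K=u_0u_0^*+u_1u_1^*$. On $\Pi$ the operator $K$ has eigenvalues $1\pm\theta$. Its eigenvectors lie along $u_0\pm u_1$, and these lines make angles $\pi/4+o(1)$ with $w$. The angle between $w$ and $Kw$ is therefore $\sim\theta$. Hence $a^+\sim\|w\|$ and $\|w+s_0^+\|\sim a^+a^\lambda$. Since $\|d_0^+\|=o(a^+a^\lambda)$,

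$$a^+\sim b^{1+\lambda}a^\lambda,\qquad \|Pg_1^+\|\sim a^+a^\lambda\gtrsim b^{5/2}.\tag{18}$$

Next we bound the turning of the plane. Put $J=(S^+g_1^+,g_1^+)$. As $S^+\ge K\ge P/2$, we have $J\gtrsim b^5$. From $S^+\nu=(u_2,\nu)u_2$ and $p_0^+\in\Pi$ we get $|(\nu,p_1^+)|\le\eta J^{1/2}$. Also $\|p_1^+\|\ge|(g_1^+,p_1^+)|=J$. Since $u_0^+\in\Pi$ and $u_1^+$ are uniformly independent, $\omega^+\lesssim\eta b^{-3}\le b^3$.

This is negligible beside $\|Pg_1^+\|$, so (17) and (18) give

$$b^+\sim a^+a^\lambda\sim b^{1+\lambda}a^{2\lambda}.\tag{19}$$

For small $\varepsilon$, the steps thus continue to shrink by a factor of at least 10, and the first three inequalities in (16) hold in the next cycle.

Apply Lemma 3 to that cycle. We have $y_0^+\in\Pi$, so $\mu^+\ge1/2$. By (17), $\|e^+\|\asymp b^+(a^+)^\lambda\gtrsim b^4$. Moreover, $|\gamma^+|\lesssim1$ and $D^+\lesssim\eta+\omega^+\lesssim\eta b^{-3}$. Therefore $\eta^+\lesssim\eta^2b^{-10}$, and for small $\varepsilon$,

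$$\eta^+\le\eta^2b^{-11},\qquad \omega^+\lesssim\eta^{1/2}.\tag{20}$$

**2. Completion of the induction.** Fix $\varepsilon$. As long as (16) holds, (18) and (19) show that $\ell_k=(-\ln a_k,-\ln b_k)$ satisfies $\ell_{k+1}\le T\ell_k+(1,1)$. Hence $-\ln b_k\le\Lambda\sigma^k$, with $\Lambda$ independent of $\tau$. Since now $\sigma<2$, iteration of (20) gives

$$\eta_k\le\exp(-\Lambda_12^k),\qquad \Lambda_1=-\ln\eta_0-\frac{11\Lambda}{2-\sigma}.$$

In the initial cycle $\gamma=\tau$ and $D=\mu=1$, while $e\ne0$ does not depend on $\tau$. By (9), $\eta_0>0$ and $\eta_0\to0$ as $\tau\to0$. For small $\tau$ we thus have $\Lambda_1\ge6\Lambda$, so $\eta_k\le b_k^6$ and the induction closes. In addition, by (20),

$$\Omega=\sum_k(\omega_k+\eta_k)\to0\qquad\text{as }\tau\to0.$$

**3. Non-degeneracy.** By the choice of $d_2$ in the initial cycle, $|(\nu_0,g_3)|$ has a positive limit as $\tau\to0$. Orient the normals so that $\|\nu_k-\nu_{k-1}\|\le\omega_k$. In a cycle $k\ge1$ we have $y_0\in\Pi_{k-1}$, $y_1\in\Pi_k$ and $|(\nu_k,y_2)|\le\eta_k$. Summing, in the original numbering of the steps, we find

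$$|(\nu_k,g_{3k+2})-(\nu_0,g_3)|\le\Omega.$$

Since $e_k\in\Pi_{k-1}$, the number $\gamma_k$ differs from $(\nu_k,g_{3k+2})$ by $O(\omega_k)$. For small $\tau$, therefore, no $\gamma_k$ vanishes, and (9) shows successively that all the $S_k$ are non-singular. The limits $\bar x=\lim x_n$ and $\bar g=\lim g_n$ exist, and the last display shows that $\bar g\ne0$.

**4. Interpolation.** By (15),

$$v_n=g_n-\bar g-(x_n-\bar x)=-\sum_{j\ge n}d_j=O(\|s_n\|^{1+\lambda}).$$

The ratio $\|x_n-\bar x\|/\|s_n\|$ lies between $8/9$ and $10/9$, so the closed balls with centres $x_n$ and radii $\|s_n\|/4$ are disjoint. Let $\chi$ be smooth, equal to 1 near zero, and supported in the ball of radius $1/4$. Put

$$f(x)=\tfrac12\|x-\bar x\|^2+(\bar g,x)+\sum_n\chi\Big(\frac{x-x_n}{\|s_n\|}\Big)(v_n,x-x_n).$$

The $n$-th term has second derivative $O(\|s_n\|^\lambda)$ and third derivative $O(\|s_n\|^{\lambda-1})$. It therefore satisfies (6) with a constant independent of $n$. The series converges in $C^2$, and at any two points at most two terms are involved. So $f$ satisfies (6), and $\|f''-I\|\lesssim\varepsilon^\lambda$.

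We have $f'(x_n)=g_n$. As $f$ is strongly convex, the equalities $(g_{n+1},p_n)=0$ mean that the searches are exact. Thus $x_n$ is the process (2)–(4) for $f$, and $f'(\bar x)=\bar g\ne0$. ∎

The same construction shows that the order in Theorem 1 is exact. In the plane take $\|d_0\|=a^2$ and $d_1=0$. Then $g_2\perp u_1$, and (17) gives $\|g_2\|\sim ba$. The computation with $K$ gives $a^+\sim ba$ and $b^+\sim a^+a$. Hence $a_{k+1}\sim a_k^2a_{k-1}$, and part 4 applies with $\lambda=1$.

## 4. Infinitely Differentiable Functions

We now build the function while the method runs, in the manner of the resisting oracles of [11]. Fix $0<\varepsilon<1/2$.

A *scheme* starts from $q_0(x)=\frac12\|x\|^2$ and a point $x_0\ne0$. Given the quadratic function $q_n$, we put $g_n=q_n'(x_n)$, compute $p_n$ from (2)–(4), and find $x_{n+1}$ by minimizing $q_n$ along $p_n$. We then choose a *correction*, consisting of a vector $d_n\perp p_n$ and a symmetric matrix $F_n$, and set

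$$q_{n+1}(x)=q_n(x)+(d_n,x-x_{n+1})+\tfrac12(F_n(x-x_{n+1}),x-x_{n+1}).$$

Again $(g_{n+1},p_n)=0$, so Lemma 1 applies. The $S_k$ may be singular, but we require $S_kg_n\ne0$ at every point, including the last point of a finite scheme.

The corrections must be small in the following sense. Let $\chi(t)$ be smooth, equal to 1 for $t\le1/3$ and to 0 for $t\ge2/3$. Put

$$t_n(x)=\frac{q_n(x)-q_n(x_{n+1})}{q_n(x_n)-q_n(x_{n+1})},\qquad \psi_n=\chi(t_n)(q_{n+1}-q_n),\qquad Q_n=\{x:q_n(x)\le q_n(x_n)\}.$$

We require that $Q_{n+1}\subset\{t_n<1/3\}$, and that $\psi_n$ and its derivatives up to order $n+2$ have supremum norm less than $\varepsilon2^{-n-1}$. Every sufficiently small correction meets these two requirements. Since $F_n=\psi_n''(x_{n+1})$, they imply $\|q_n''-I\|<\varepsilon$.

A finite scheme depends continuously on its corrections, and remains a scheme when they are slightly altered. It is understood here that each later $d_j$ is replaced by its projection onto the new hyperplane $p_j^\perp$.

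**Lemma 4**

An infinite scheme is the process (2)–(4) for a function $f\in C^\infty$ with $\|f''-I\|\le\varepsilon$. The minimum points $z_n$ of $q_n$ tend to the minimum point of $f$.

*Proof.* Put $f_n=q_0+\psi_0+\dots+\psi_{n-1}$ and $f=\lim f_n$. The bounds on $\psi_n$ give the smoothness of $f$ and the bound on $f''$.

Since $Q_{n+1}\subset\{t_n<1/3\}\subset Q_n$, induction shows that $f_n=q_n$ in a neighbourhood of $Q_n$. All the $\psi_j$ with $j\ge n$ vanish on $\{t_n>2/3\}$, which is a neighbourhood of $x_n$. Hence $f'(x_n)=g_n$, and the searches are exact for $f$. Finally, $z_n\in Q_n$, so $f_n'(z_n)=0$ and $f'(z_n)\to0$. ∎

**Lemma 5**

Let a finite scheme contain the cycles $k,\dots,l$, and let $S_k$ be non-singular. Then $S_{k+1},\dots,S_{l+1}$ can be made non-singular by arbitrarily small alterations of the $d_n$ in these cycles.

*Proof.* By Lemma 1, it suffices to make the $N$ gradients of each cycle independent, one after another. The gradient $g_{i+1}$ can be moved in any direction in the hyperplane $p_i^\perp$. For $i\le N-2$ the span of $g_0,\dots,g_i$ does not contain this hyperplane, since it has dimension at most $N-1$ and contains $g_i\notin p_i^\perp$. So $g_{i+1}$ can be moved out of that span. ∎

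Suppose that a scheme ends after one or more complete cycles, at a point $x$ with quadratic function $q$, and that the new matrix $S$ has a three-dimensional range $L$. Denote by $\hat x$ the minimum point of $q$ on $x+L$, and put $\hat g=q'(\hat x)$. Then $\hat g\perp L$. The next lemma steers the process into a plane.

**Lemma 6**

After an arbitrarily small alteration of the last $F_n$, such a scheme can be prolonged by two cycles, with arbitrarily small corrections, so that the following hold (with $\hat x,\hat g$ taken after the alteration).

(a) The matrix $S^+$ used in the second added cycle has range $L$.

(b) In that cycle $q_n''=H$ is constant, and the directions span a plane $\Pi\subset L$ invariant under $S^+H$. All its gradients, including the final one, lie in $\hat g+H\Pi$.

(c) The final point and gradient are arbitrarily close to $\hat x$ and $\hat g$.

*Proof.* We write $H$ for the second derivative of the current quadratic function. The operator $SH$ on $L$ is self-adjoint and positive for the scalar product $(H\cdot,\cdot)$.

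The vectors $Sg$, $(SH)Sg$, $(SH)^2Sg$ are independent for all $H$ outside a proper algebraic set. We arrange this by altering the last $F_n$, which changes neither $x$, nor $g$, nor $S$. With zero corrections, the method is now the preconditioned linear conjugate gradient method on $x+L$. It reaches $\hat x$ in exactly three steps [1], and these steps span $L$.

We next show that, once a step ends with gradient $\hat g$ before correction, the following step of the cycle can be made to do the same. Let $s$ be the step just made and $u$ its direction. The compression of $SH$ to the $H$-orthogonal complement of $u$ in $L$ has an eigenvector $w$:

$$(Hw,u)=0,\qquad SHw-\rho w\in\operatorname{span}(u),\qquad \rho>0.$$

Take $d=tHw$ with small $t>0$. The new gradient is $\hat g+tHw$, and by (2) the new direction is a positive multiple of $-(w+\xi u)$ for some $\xi$. Lemma 1 gives $(Hs+tHw,w+\xi u)=0$, so $\xi=O(t)$.

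Choose a symmetric $F=O(t)$ with $(H+F)(w+\xi u)=Hw$. After the displacement $-t(w+\xi u)$, the corrected function has gradient $\hat g$, which is orthogonal to this displacement. So this displacement is the next step. We complete the first added cycle in this way, which proves (a).

Let $u$ be its last direction. Choose a plane $\Pi\subset L$ invariant under $S^+H$, and a non-zero $w\in\Pi$ with $(Hw,u)=0$. Take $d=tHw$, and take $F=0$ from now on. Since $S^+(\hat g+H\Pi)=\Pi$, the directions stay in $\Pi$ and the gradients stay in $\hat g+H\Pi$. Whenever a step ends with gradient $\hat g$, we take a small non-zero $d\in H\Pi$ orthogonal to that step. Otherwise we take $d=0$. This proves (b).

All steps after the third tend to zero with the corrections, which proves (c). ∎

**Theorem 4**

Let $N\ge4$ and $0<\varepsilon<1/2$. There are a function $f\in C^\infty(E^N)$ with $\|f''-I\|\le\varepsilon$, and a starting point, for which the process (2)–(4) is non-degenerate and converges to a point different from $x^*$.

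*Proof.* Call a scheme consisting of the cycles $0,\dots,k$ *trapped* if $S_0,\dots,S_k$ are non-singular, $S_{k+1}$ has rank 3, and $\hat g\ne0$. The idea is to postpone the singular matrix indefinitely.

A trapped scheme with $k=0$ exists. Take a three-dimensional subspace $L$ containing $x_0$. Put $F_n=0$, and choose small $d_n\in L$ so that $g_0,g_1,g_2$ are independent, as in Lemma 5, and no gradient vanishes. Then add to $d_{N-1}$ a small non-zero vector orthogonal to $L$. This vector is $\hat g$, and it exists because $N\ge4$.

Now let a trapped scheme and a number $\delta>0$ be given. We construct a trapped scheme with two more cycles and the following properties:

- it agrees with the given scheme before cycle $k$, and its points and gradients in cycle $k$, including those at the end, differ from the given ones by less than $\delta$;
- its final point and its $\hat x$ lie within $\delta$ of the old $\hat x$;
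- its final gradient and its $\hat g$ lie within $\delta$ of the old $\hat g$.

Apply Lemma 6, and number the steps of cycle $k+2$ from zero. Its gradients lie in the three-dimensional space $\operatorname{span}(\hat g)+H\Pi$; here $\hat g\notin H\Pi$ because $0\ne\hat g\perp\Pi$. The vectors $y_0,y_1\in H\Pi$ are independent, since $y_0\neq 0$ and $(y_0,p_1)=0\ne(y_1,p_1)$. Also $g_0\notin H\Pi$. Thus $g_0,g_1,g_2$ form a basis of that space, and

$$g_i\in\operatorname{span}(g_0,g_1,g_2),\qquad i=3,\dots,N-1.\tag{21}$$

After any small alteration of earlier corrections, (21) can be restored by small alterations of $d_2,\dots,d_{N-2}$. Indeed, for $i=3,\dots,N-1$ in turn, replace $g_i$ by its orthogonal projection onto $\operatorname{span}(g_0,g_1,g_2)\cap p_{i-1}^\perp$. This intersection has dimension 2, because $g_{i-1}$ belongs to the span and is not orthogonal to $p_{i-1}$. It therefore varies continuously, and the replacements tend to zero with the alteration. Under (21), Lemma 1 shows that the range of $S_{k+3}$ is $S_{k+2}\operatorname{span}(g_0,g_1,g_2)$.

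We make two alterations, restoring (21) after each.

First, let $v\in L$ be non-zero and $H$-orthogonal to $\Pi$. It is an eigenvector of $S_{k+2}H$ with a positive eigenvalue. Add a small non-zero multiple of $Hv$ to $d_1$. Then $S_{k+2}g_0$, $S_{k+2}g_1$, $S_{k+2}g_2$ form a basis of $L$.

Second, use Lemma 5 in the cycles $k$ and $k+1$ to make $S_{k+1}$ and $S_{k+2}$ non-singular. If this alteration is small enough, the three vectors just listed remain independent, and span a subspace arbitrarily close to $L$.

So $S_{k+3}$ has rank 3. The three properties, and $\hat g\ne0$, follow from Lemma 6(c) and continuity.

Repeat this construction with numbers $\delta_j$ whose sum is less than half the initial $\|\hat g\|$. Each cycle is altered only finitely often. We obtain an infinite scheme in which every $S_k$ is non-singular, and Lemma 4 supplies $f$.

The successive points $\hat x$ converge to some $\bar x$, and the vectors $\hat g$ converge to some $\bar g\ne0$. By the three properties, $x_{(2j+1)N}\to\bar x$ and $g_{(2j+1)N}\to\bar g$. Since $s_n\to0$, the whole sequence $x_n$ tends to $\bar x$, and $f'(\bar x)=\bar g\ne0$. ∎

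For $N=3$, Theorem 2 excludes such an example. The same lemmas show, however, that it cannot be supplemented by any rate of convergence.

**Theorem 5**

Let $\delta_n>0$, $\delta_n\to0$, and $0<\varepsilon<1/2$. There are a function $f\in C^\infty(E^3)$ with $\|f''-I\|\le\varepsilon$, and a starting point, for which the process (2)–(4) is non-degenerate and $\|x_n-x^*\|>\delta_n$ for infinitely many $n$.

*Proof.* Take a scheme of complete cycles in which all the matrices, including the last, are non-singular. One exists by Lemma 5. Apply Lemma 6 with $L=E^3$ and $\hat g=0$. At the final point $x$ the gradient is $Hw$, with $w\in\Pi$.

Add to the last $d_n$ a small vector $t\nu\ne0$ normal to $\Pi$. The minimum point of the quadratic function becomes $x-w-tH^{-1}\nu$. Its distance from the plane $x+\Pi$ is positive; denote it by $3\rho$.

The next matrix has range $\Pi$, so all further points lie in $x+\Pi$. Prolong the scheme by complete cycles, up to a final index $n$ with $\delta_n<\rho$. In doing so, use only very small corrections $d_j\in\Pi$, to prevent stopping. Then make all the matrices non-singular by Lemma 5, altering only the added cycles. All this can be done so that $\|x_n-z_n\|>2\rho$.

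Repeat the construction indefinitely. The later stages leave $x_0,\dots,x_n$ unchanged. We take their corrections and alterations so small that the minimum point of the current quadratic function moves by less than $\rho$ in all. By Lemma 4, $\|x_n-x^*\|>\rho>\delta_n$ at the end of every stage. ∎

## 5. Concluding Remarks

1. Non-degeneracy cannot be omitted from Theorem 2, even for almost all starting points. Loss of independence is a familiar defect of conjugate direction methods [12], and here it can occur on an open set.

   Take $f=\frac12(2\xi_1^2+\xi_2^2+\xi_3^2)$ and $x_0=(1,1,0)$. Then $x_1=(-1/9,4/9,0)$ and $x_2=0$. Add a small multiple of $\xi_1$ times a radial cut-off function, equal to 1 near zero and supported in $\|x\|<1/4$. The minimum moves along the $\xi_1$-axis to a point $z\ne0$, which is not on the line of the second step. By a second small term, supported in a ball about $z$ that excludes $x_0,x_1,x_2$, move the minimum off the plane $\xi_3=0$.

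   For every starting point near $x_0$, symmetry puts $g_0,g_1,g_2$ in the plane through that point and the $\xi_1$-axis. This plane is then the range of $S_1$. The process never leaves it, and it does not contain $x^*$.

2. Convergence under (1) is restored for every $N$ if $\|g_{kN}\|I$ is added to $S_k$. The relations (5) remain true. With $g=g_{kN}$, the first step of a cycle has length $\asymp(Sg,g)/\|Sg\|\gtrsim(Sg,g)^{1/2}\ge\|g\|^{3/2}$, and so $g_{kN}\to0$.

3. Theorems 3–5 concern specially chosen functions and starting points, in exact arithmetic. They determine what can be guaranteed for the method, but not how often it fails. In particular, we do not claim that they explain the observation in [4] that for $N>10$ the method is often slower than ordinary conjugate gradients.

## REFERENCES

1. HESTENES, M. R. and STIEFEL, E. Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, **49**, 409–436, 1952.

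2. FLETCHER, R. and REEVES, C. M. Function minimization by conjugate gradients, *Comput. J.*, **7**, 149–154, 1964.

3. POLAK, E. and RIBIÈRE, G. Note sur la convergence de méthodes de directions conjuguées, *Rev. Française Informat. Recherche Opérationnelle*, **3**, 16, 35–43, 1969.

4. POLYAK, B. T. The conjugate gradient method in extremal problems, *Zh. Vychisl. Mat. Mat. Fiz.*, **9**, 4, 807–821, 1969.

5. CALICIOTTI, A., FASANO, G. and ROMA, M. Preconditioned nonlinear conjugate gradient methods based on a modified secant equation, *Appl. Math. Comput.*, **318**, 196–214, 2018.

6. FLETCHER, R. and POWELL, M. J. D. A rapidly convergent descent method for minimization, *Comput. J.*, **6**, 163–168, 1963.

7. POWELL, M. J. D. On the convergence of the variable metric algorithm, *J. Inst. Math. Appl.*, **7**, 21–36, 1971.

8. POWELL, M. J. D. Nonconvex minimization calculations and the conjugate gradient method, *Lecture Notes in Math.*, **1066**, 122–141, 1984.

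9. MASCARENHAS, W. F. The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.*, **99**, 49–61, 2004.

10. LIU, B., WANG, Z., WEN, Z., ZHANG, L. and YUAN, Y. On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

11. NEMIROVSKY, A. S. and YUDIN, D. B. *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

12. ZANGWILL, W. I. Minimizing a function without calculating derivatives, *Comput. J.*, **10**, 293–296, 1967.
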